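\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}
\usepackage{fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\defeq}{\stackrel{\Delta}{=}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{On Optimal Measure Concentration for Gumbel Variables\\ and Random Maximum A-Posteriori Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Inference by random maximum a-posteriori (MAP) perturbations relies on estimating the mean of a function $F$ of many independent Gumbel variables. When $\norm{\nabla F}\le a$ and $\norm{\nabla F}_\infty\le b$, Orabona, Hazan, Sarwate and Jaakkola proved that $\log\E e^{\lambda(F-\E F)}\le 5a^2\lambda^2$ for $|\lambda|b\le 1/10$. We find the best constant $K(|\lambda|b)$ in this inequality on the largest possible range, $|\lambda|b<1$. It equals $2$ for $|\lambda|b\le1/4$, grows logarithmically as $|\lambda|b\to1$, and is determined throughout by a scalar differential equation. The resulting tail exponent is asymptotically exact at every deviation level. The same constant is optimal in the inequality of Talagrand and Bobkov--Ledoux for the exponential and Laplace distributions. For the perturbed MAP value itself, we show that models without couplings are the worst case for every convex loss.
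\end{abstract}

\section{Introduction}

In many structured prediction problems it is much easier to maximize a potential function than to sample from the associated Gibbs distribution. The MAP perturbation approach exploits this gap: it adds Gumbel noise to the potential and calls an optimizer \citep{Papandreou11}. The expected optimal value bounds the log-partition function \citep{Hazan12} and drives a sequential sampler \citep{Hazan13}. In practice the expectation is replaced by an average, and each term of the average costs one call to the optimizer. The constant in a concentration inequality is therefore a multiplicative factor in the certified running time.

\citet[Theorem~3]{Orabona13} proved the basic inequality in this setting. If $F$ is a function of independent Gumbel variables with $\norm{\nabla F}\le a$ and $\norm{\nabla F}_\infty\le b$, then
\begin{equation}
\label{eq:old}
\log \E e^{\lambda(F-\E F)}\le 5a^2\lambda^2\qquad\text{for } |\lambda|b\le \tfrac1{10}.
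\end{equation}
Our main result, Theorem~\ref{thm:main}, is the optimal form of \eqref{eq:old}:
\begin{equation}
\label{eq:new}
\log \E e^{\lambda(F-\E F)}\le K(|\lambda|b)\,a^2\lambda^2\qquad\text{for } |\lambda|b<1.
\end{equation}
Here $K(\beta)$ is the least $\kappa>0$ for which the solution of
\begin{equation}
\label{eq:ode}
2\kappa\,(S''+S')+\frac{S}{1-S}=0,\qquad S(0)=\beta,\quad S'(0)=0,
\end{equation}
stays positive on $[0,\infty)$. There is no $\beta\in(0,1)$ at which $K(\beta)$ can be lowered. Moreover,
\begin{equation*}
K(\beta)=2\quad\text{for }\beta\le\tfrac14,\qquad\text{and}\qquad
0\le K(\beta)-\frac1\beta\log\frac1{1-\beta}\le1\quad\text{for all }\beta\in(0,1).
\end{equation*}
The variance of $F$ can be arbitrarily close to $4a^2$. Thus on a whole interval of $\lambda$, independent of $a$ and of the dimension, the worst case is exactly that of a Gaussian variable with this variance. The exponential tail of the noise costs nothing there.

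The proof shows that dimension-free concentration for the Gumbel distribution is equivalent to a nonlinear version of Hardy's inequality. One direction uses a transport inequality, and the other uses linear combinations of order statistics. The method also gives the exact worst-case tail exponent, and it gives the best constants for the exponential and Laplace distributions.

\section{Problem statement}

\paragraph{Notation:} Vectors are written in boldface and $\norm{\cdot}$ is the Euclidean norm. We write $t^\pm=\max(\pm t,0)$, $D(\nu\|\mu)$ for relative entropy, and $f^*(u)=\sup_s\{su-f(s)\}$ for the convex conjugate. The exponential distribution has density $e^{-y}$ on $[0,\infty)$, and the Laplace distribution has density $e^{-|y|}/2$ on $\R$.

\subsection{The MAP perturbation framework}

Let $\cX=\cX_1\times\cdots\times\cX_n$ be a product of finite sets, and let $\theta:\cX\to[-\infty,\infty)$ be a potential that is finite somewhere. The centered Gumbel distribution has distribution function $\exp(-e^{-(y+c)})$, where $c$ is Euler's constant. Its variance is $\pi^2/6$ and its moment generating function is $e^{-c\lambda}\Gamma(1-\lambda)$ for $\lambda<1$. Given independent variables $\gamma_i(x_i)$ with this law, the perturbed MAP value is
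\begin{equation}
\label{eq:V}
V\defeq\max_{\x\in\cX}\Big\{\theta(\x)+\sum_{i=1}^n\gamma_i(x_i)\Big\}.
\end{equation}
The sampler of \citet{Hazan13} needs $\E V$, both for $\theta$ and for the potentials obtained by fixing some coordinates. As a function of the noise, $V$ satisfies $\norm{\nabla V}^2=n$ and $\norm{\nabla V}_\infty=1$ almost everywhere.

\subsection{Measure concentration}

For $a,b>0$ let $\cF(a,b)$ be the set of Lipschitz functions $F:\R^m\to\R$, with $m$ arbitrary, such that $\norm{\nabla F}\le a$ and $\norm{\nabla F}_\infty\le b$ almost everywhere. The arguments of $F$ are independent with a common law $\mu$, which is the Gumbel law unless we say otherwise. We want the supremum over $\cF(a,b)$ of
\begin{equation*}
\Lambda_F(\lambda)\defeq\E e^{\lambda(F-\E F)}.
\end{equation*}
This supremum does not change if $\mu$ is translated. Until Section~\ref{sec:map} we therefore take the Gumbel distribution function to be $\exp(-e^{-y})$.

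The answer involves two pairs of conjugate functions:
\begin{align*}
\ell(s)&\defeq-s-\log(1-s), & \ell^*(v)&=v-\log(1+v),\\
\varphi(u)&\defeq e^{-u}-1+u, & \varphi^*(s)&=s+(1-s)\log(1-s),
\end{align*}
for $s<1$, $v>-1$ and $u\in\R$. We put $\ell(s)=\infty$ for $s\ge1$, so that $\ell$ is the cumulant generating function of a centered exponential variable. Note that $\ell(s)\le s^2/2$ for $s\le0$, and that $\ell(s)/s^2$ increases from $1/2$ on $(0,1)$. Differentiating in $s$ shows that
\begin{equation}
\label{eq:tail}
\varphi^*(s)=\int_1^\infty\ell(s/t)\,dt\qquad(s<1).
\end{equation}

A \emph{profile} is a bounded measurable function $p:(0,\infty)\to\R$ with bounded support. Its running average is $\bar p(t)=t^{-1}\int_0^tp$. Hardy's inequality states that $\int\bar p^2\le4\int p^2$, and that $4$ is the best constant even for nonnegative profiles \citep{HLP}. For $0<\beta<1$ we define
\begin{equation}
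\label{eq:K}
K(\beta)\defeq\sup\left\{\frac{\int_0^\infty\ell(\bar p(t))\,dt}{\int_0^\infty p(t)^2\,dt}\ :\ p\text{ a nonzero profile},\ 0\le p\le\beta\right\},
\end{equation}
and we set $K(0)=2$. Theorem~\ref{thm:K} shows that this agrees with the description by \eqref{eq:ode}.

More generally, a \emph{penalty} is a convex lower semicontinuous function $\psi:\R\to[0,\infty]$ with $\psi(0)=0$. We call it \emph{admissible} if
\begin{equation}
\label{eq:adm}
\int_0^\infty\ell(\bar p(t))\,dt\le\int_0^\infty\psi(p(t))\,dt\qquad\text{for every profile }p.
\end{equation}

\subsection{Related work}
\label{sec:related}

Concentration under the two gradient bounds originates with \citet{Talagrand91}, who treated the Laplace distribution. \citet{Maurey91} gave a proof by infimum convolution, and \citet{Malogrosz18} improved the constants in that formulation. \citet{Talagrand96} gave a proof by transport. \citet{BL97} showed for the Laplace distribution that $\Ent(e^f)\le\frac2{1-\beta}\E[f'^2e^f]$ whenever $|f'|\le\beta<1$. Tensorizing and integrating this inequality gives \eqref{eq:new} for Laplace variables with $2\rho(\beta)$ in place of $K(\beta)$, where
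\begin{equation*}
\rho(\beta)\defeq\frac1\beta\log\frac1{1-\beta}>1.
\end{equation*}
We prove $K\le\rho+1<2\rho$. To our knowledge the best constant was not previously known at any $\beta>0$, for either the Laplace or the Gumbel distribution.

For Gumbel variables, \citet{Orabona13} obtained \eqref{eq:old} by proving a Poincar\'e inequality with constant $4$ and applying a general theorem of \citet{BL97}. One can also view the Gumbel law as a $\sigma$-Lipschitz image of the Laplace law, with $\sigma=1/\log2$. This gives the constant $2\sigma^2\rho(\sigma\beta)>4.16$ for $\beta<\log2$. The later paper of \citet[Corollary~9]{Hazan16} iterates the Poincar\'e inequality. That argument yields $\Lambda_F(\lambda)\le\prod_{i\ge0}(1-4^{-i}a^2\lambda^2)^{-2^i}$, a bound which exceeds $e^{2a^2\lambda^2}$ and requires $|\lambda|a<1$. For the MAP value this means $|\lambda|<n^{-1/2}$. \citet[Section~3.1]{Balog17} observed empirically that $\Var V\le n\pi^2/6$, and Theorem~\ref{thm:map} confirms this.

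Several of our tools are borrowed. Computing relative entropy along the monotone map and then tensorizing is the method of \citet{Talagrand96}, which builds on \citet{Marton86}. The representation of exponential order statistics is due to \citet{Renyi53}, and was used for concentration by \citet{BT12}. Equation \eqref{eq:ode} is a traveling wave equation, and the flat part of $K$ corresponds to what is called linear speed selection. The phase plane inequality and the weighted energy in Section~\ref{sec:hardy} are modeled on that theory \citep{HR75,LMN04}.

\section{Concentration of measure}

We first evaluate $K$. We then turn \eqref{eq:adm} into a one-dimensional transport inequality, deduce concentration in every dimension, and show that nothing was lost. The last two subsections treat log-concave distributions and MAP perturbations.

\subsection{A nonlinear Hardy inequality}
\label{sec:hardy}

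Our sharp upper bounds on $K$ come from the following criterion.

\begin{lemma}
\label{lem:crit}
Let $\kappa>0$ and $0<\beta<1$. Suppose that $U$ is continuous on $[0,\beta]$ and $C^1$ on $(0,\beta)$, that $U(0)=0$, and that
\begin{equation}
\label{eq:crit}
U'(s)\Big(s-\frac{U(s)}{2\kappa}\Big)\ge\frac s{1-s}\qquad(0<s<\beta).
\end{equation}
Then $K(\beta)\le\kappa$.
\end{lemma}

\begin{proof}
Let $W(s)=\int_0^sU$. Since $\ell'(s)=s/(1-s)$, integrating \eqref{eq:crit} gives $\ell\le sU-W-U^2/(4\kappa)$ on $[0,\beta]$. Let $0\le p\le\beta$ be a profile. The function $\bar p$ is locally Lipschitz and $t\bar p'=p-\bar p$ almost everywhere. Hence
\begin{equation*}
\ell(\bar p)+\big(tW(\bar p)\big)'=\ell(\bar p)+W(\bar p)+U(\bar p)(p-\bar p)\le U(\bar p)\,p-\frac{U(\bar p)^2}{4\kappa}\le\kappa p^2.
\end{equation*}
The term $tW(\bar p(t))$ vanishes as $t\to0$. It also vanishes as $t\to\infty$, because $\bar p(t)=O(1/t)$ and $W(s)=o(s)$. Integrating over $(0,\infty)$ finishes the proof.
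\end{proof}

If $U$ is the inverse of a function $s(u)$ with $s'>0$, then \eqref{eq:crit} reads
\begin{equation}
\label{eq:crit2}
\frac{s'(u)}{1-s(u)}+\frac{u}{2\kappa\,s(u)}\le1.
\end{equation}

\begin{theorem}
\label{thm:K}
Let $0<\beta<1$ and $\rho=\rho(\beta)$.
\begin{enumerate}
\item[(i)] We have $\max(2,\rho)\le K(\beta)\le 2\rho^2/(2\rho-1)\le\rho+1$.
\item[(ii)] If $\beta\le1/4$, then $K(\beta)=2$.
\item[(iii)] The penalty $\psi_\beta(s)$, equal to $K(\beta)s^2$ for $s\le\beta$ and to $\infty$ for $s>\beta$, is admissible.
\item[(iv)] For $\kappa>0$, the solution of \eqref{eq:ode} is positive on $[0,\infty)$ if and only if $\kappa\ge K(\beta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The bound $K\ge2$ follows from $\ell(s)\ge s^2/2$ for $s\ge0$ and the sharpness of Hardy's inequality, which is homogeneous in $p$. For $p=\beta\mathbf 1_{(0,1]}$, identity \eqref{eq:tail} gives $\int\ell(\bar p)=\ell(\beta)+\varphi^*(\beta)=\beta^2\rho$. Hence $K\ge\rho$.

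For the upper bound put $\kappa=2\rho^2/(2\rho-1)$. For $0\le u\le2\kappa\beta$ set
\begin{equation*}
\omega=\frac u{2\kappa\beta},\qquad z=\beta\rho\,\omega(2-\omega),\qquad s=1-e^{-z}.
\end{equation*}
Then $s$ increases from $0$ to $\beta$, with $s'>0$ in the interior, and
\begin{equation*}
\frac{s'}{1-s}=z'=\Big(1-\frac1{2\rho}\Big)(1-\omega),\qquad \frac u{2\kappa z}=\frac1{\rho(2-\omega)}.
\end{equation*}
The function $z/(1-e^{-z})=\frac z2+\frac z2\coth\frac z2$ is convex, and takes the values $1$ and $\rho$ at $z=0$ and $z=\beta\rho$. Therefore $z/s\le1+(\rho-1)\omega(2-\omega)$, and the left side of \eqref{eq:crit2} is at most
\begin{equation*}
\Big(1-\frac1{2\rho}\Big)(1-\omega)+\frac1{\rho(2-\omega)}+\frac{\rho-1}\rho\,\omega.
\end{equation*}
This is convex in $\omega\in[0,1]$ and equals $1$ at both endpoints. Lemma~\ref{lem:crit} gives $K\le\kappa$. Finally, $\kappa\le\rho+1$ because $\rho\ge1$.

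(ii) Take $\kappa=2$ and $s=v/(1+v)$, where $v=u/2-u^3/8$ and $0\le u\le4/5$. Here $v'>0$ and $v(4/5)=0.336>1/3$, so $s$ increases from $0$ to a value above $1/4$. Multiplied by $v(1+v)$, condition \eqref{eq:crit2} says that
\begin{equation*}
(1+v)\Big(v-\frac{u(1+v)}4\Big)-vv'=\frac{u^3}{256}\Big(4(1-u)(4-u^2)-u^4\Big)
\end{equation*}
is nonnegative. This holds because $4(1-u)(4-u^2)>2>u^4$ on our interval. Thus $K(\beta)\le2$, and (i) gives equality.

(iii) Let $p\le\beta$ be a profile. Since $-\overline{p^-}\le\bar p\le\overline{p^+}$, we have $\ell(\bar p)\le\ell(\overline{p^+})+\frac12(\overline{p^-})^2$. By \eqref{eq:K} and Hardy's inequality,
\begin{equation*}
\int\ell(\bar p)\le K(\beta)\int(p^+)^2+2\int(p^-)^2\le K(\beta)\int p^2.
\end{equation*}

(iv) The energy $\kappa S'^2+\ell(S)$ has derivative $-2\kappa S'^2\le0$. The solution therefore exists on $[0,\infty)$ and satisfies $S\le\beta$. Also
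\begin{equation}
\label{eq:Sprime}
S'(x)=-\frac1{2\kappa}\int_0^xe^{y-x}\,\ell'(S(y))\,dy.
\end{equation}

Suppose that $S$ stays positive. Then $S'<0$ on $(0,\infty)$, so $S$ decreases to a limit $S_\infty\ge0$. By \eqref{eq:Sprime}, $S'\to-\ell'(S_\infty)/(2\kappa)$. This forces $S_\infty=0$ and $S'\to0$. Define $U$ on $[0,\beta]$ by $U(S(x))=2\kappa(S(x)+S'(x))$ and $U(0)=0$. It has the regularity required in Lemma~\ref{lem:crit}, and
\begin{equation*}
U'(S)\Big(S-\frac{U(S)}{2\kappa}\Big)=-U'(S)S'=-2\kappa(S'+S'')=\frac S{1-S}.
\end{equation*}
Hence $K(\beta)\le\kappa$.

Suppose instead that $S$ has a first zero $x_1$. Then $S'(x_1)<0$ by \eqref{eq:Sprime}. Extend $S$ by the constant $\beta$ to $x<0$. Define a profile $p\le\beta$ by $p(e^x)=S(x)+S'(x)$ for $x<x_1$ and $p(e^x)=0$ otherwise. Then $\bar p(e^x)$ equals $S(x)$ for $x<x_1$ and vanishes afterwards. For $x\ne0$,
\begin{equation*}
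\frac d{dx}\Big[e^x\big(\kappa S^2-\kappa S'^2-\ell(S)\big)\Big]=e^x\big(\kappa(S+S')^2-\ell(S)\big).
\end{equation*}
Integrating over $(-\infty,x_1)$ gives $\kappa\int p^2-\int\ell(\bar p)=-\kappa e^{x_1}S'(x_1)^2<0$. By (iii), $\kappa<K(\beta)$.
\end{proof}

The function $K$ is nondecreasing and $\rho(4/5)>2$, so $K$ leaves the value $2$ at a threshold between $1/4$ and $4/5$. A rough numerical integration places the threshold near $0.30$. We do not use or prove this estimate.

\subsection{A transport inequality for the Gumbel distribution}

The next lemma is a dual form of \eqref{eq:adm}. Its second part is needed only for the Laplace distribution.

\begin{lemma}
\label{lem:dual}
Let $\psi$ be admissible and $h=\psi^*$. If $u\in C^1[0,\infty)$ is bounded and $u'>-1$, then
\begin{equation}
\label{eq:dual}
\int_0^\infty h(u)\,e^{-x}dx\le\varphi(u(0))+\int_0^\infty\ell^*(u')\,e^{-x}dx.
\end{equation}
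If in addition $u(0)\le0$ and $h(t)\le t^2/8$ for $t\le0$, then $\varphi(u(0))$ can be replaced by $u(0)^2/4$.
\end{lemma}

\begin{proof}
Since $u$ is bounded and $u'>-1$, integration by parts shows that $u'e^{-x}$ is integrable. Testing \eqref{eq:adm} on multiples of $\mathbf 1_{(0,1]}$ shows that $\psi=\infty$ on $[1,\infty)$. Let $p$ be a profile supported in $(0,1]$ that takes finitely many values, all in $\{\psi<\infty\}$. We write $u(x)=u(0)+\int_0^xu'$ and use, in turn, Fubini's theorem, Young's inequality, and \eqref{eq:tail} with \eqref{eq:adm}:
\begin{align*}
\int_0^\infty p(e^{-x})u(x)e^{-x}dx
&=u(0)\bar p(1)+\int_0^\infty u'(x)\bar p(e^{-x})e^{-x}dx\\
&\le\varphi(u(0))+\int_0^\infty\ell^*(u')e^{-x}dx+\varphi^*(\bar p(1))+\int_0^1\ell(\bar p)\,dt\\
&\le\varphi(u(0))+\int_0^\infty\ell^*(u')e^{-x}dx+\int_0^\infty\psi(p(e^{-x}))e^{-x}dx.
\end{align*}
In the last step we used that $\bar p(t)=\bar p(1)/t$ for $t\ge1$.

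Choose $s_0=0,s_1,s_2,\ldots$ so that the points $(s_j,\psi(s_j))$ are dense in the finite part of the graph of $\psi$. The nonnegative functions $h_N(t)=\max_{j\le N}\{s_jt-\psi(s_j)\}$ increase to $h$. Taking $p(e^{-x})$ to be the first maximizer at $t=u(x)$ proves \eqref{eq:dual} for $h_N$. Monotone convergence gives it for $h$.

For the second part let $x_1\in[0,\infty]$ be the first zero of $u$. On $[0,x_1)$ we have $u<0$, so $\ell^*(u')\ge uu'/2-\ell(u/2)\ge uu'/2-u^2/8$. Integrating by parts,
\begin{equation*}
\frac{u(0)^2}4+\int_0^{x_1}\ell^*(u')e^{-x}dx\ge\int_0^{x_1}\frac{u^2}8e^{-x}dx\ge\int_0^{x_1}h(u)e^{-x}dx.
\end{equation*}
If $x_1<\infty$, add $e^{-x_1}$ times \eqref{eq:dual} for the function $u(x_1+\cdot)$, which vanishes at $0$.
\end{proof}

Call a probability measure $\nu$ \emph{regular} with respect to $\mu$ if $d\nu/d\mu$ is continuous on the support of $\mu$ and lies between two positive constants. Let $T_\nu$ be the increasing map that sends $\mu$ to $\nu$.

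\begin{theorem}
\label{thm:transport}
Let $\mu$ be the Gumbel or the exponential distribution, let $\psi$ be admissible, and let $h=\psi^*$. Then
\begin{equation}
\label{eq:transport}
\int h(T_\nu(x)-x)\,d\mu(x)\le D(\nu\|\mu)\qquad\text{for every regular }\nu.
\end{equation}
\end{theorem}

\begin{proof}
Let $q=e^{-Q}$ and $G$ be the density and the distribution function of $\mu$. The function $u(x)=T_\nu(x)-x$ is $C^1$ with $u'>-1$. It is also bounded. Indeed, by regularity the values of $\log(G/(1-G))$ at $x$ and at $T_\nu(x)$ differ by a bounded amount, and this function has derivative $q/(G(1-G))\ge1$. The change of variables formula gives
\begin{equation*}
D(\nu\|\mu)=\int\big[Q(x+u)-Q(x)-\log(1+u')\big]\,d\mu.
\end{equation*}
Integration by parts gives $\int Q'u\,d\mu=\int u'\,d\mu$. In the exponential case this uses $u(0)=0$, and we obtain
\begin{equation}
\label{eq:Dexp}
D(\nu\|\mu)=\int_0^\infty\ell^*(u')e^{-x}dx.
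\end{equation}
So \eqref{eq:transport} follows from Lemma~\ref{lem:dual}.

In the Gumbel case $Q(x)=x+e^{-x}$, so $Q(x+u)-Q(x)-Q'(x)u=e^{-x}\varphi(u)$. Put $d\tilde\mu(z)=e^{-z}d\mu(z)$. Then
\begin{equation}
\label{eq:Dgum}
D(\nu\|\mu)=\int\varphi(u)\,d\tilde\mu+\int\ell^*(u')\,d\mu.
\end{equation}
The same measure $\tilde\mu$ represents $\mu$ as a mixture of shifted exponential laws, because
\begin{equation*}
q(y)=e^{-y}G(y)=\int_{-\infty}^ye^{-(y-z)}\,d\tilde\mu(z).
\end{equation*}
Apply \eqref{eq:dual} to $u(z+\cdot)$ and integrate with respect to $d\tilde\mu(z)$. The left side becomes $\int h(u)\,d\mu$, and the right side becomes \eqref{eq:Dgum}.
\end{proof}

\subsection{Measure concentration for the Gumbel distribution}

In the next two lemmas $\mu$ may be the Gumbel, exponential or Laplace distribution. The first is the standard tensorization argument.

\begin{lemma}
\label{lem:tensor}
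Let $\psi$ be a penalty such that $\mu$ satisfies \eqref{eq:transport} with $h=\psi^*$. If $F:\R^m\to\R$ is Lipschitz and $\sum_i\psi(\partial_iF)\le A$ almost everywhere, then $\log\Lambda_F(1)\le A$.
\end{lemma}

\begin{proof}
Truncating $F$ preserves the hypothesis, so by Fatou's lemma we may assume that $F$ is bounded. By Jensen's inequality, mollifications of $F$ satisfy the hypothesis everywhere. Applying Young's inequality along a segment and removing the mollification gives
\begin{equation}
\label{eq:segment}
F(\y)-F(\x)\le A+\sum_{i=1}^mh(y_i-x_i)\qquad\text{for all }\x,\y\in\R^m.
\end{equation}
Let $d\nu=e^Fd\mu^m/\E e^F$. Under $\nu$, the conditional law $\nu_i$ of $y_i$ given $y_1,\ldots,y_{i-1}$ is regular. Draw $\mathbf X\sim\mu^m$ and define successively $Y_i=T_{\nu_i}(X_i)$, where $\nu_i$ is conditioned on $Y_1,\ldots,Y_{i-1}$. Then $\mathbf Y\sim\nu$. By \eqref{eq:transport} and the chain rule,
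\begin{equation*}
\sum_i\E h(Y_i-X_i)\le\sum_i\E D(\nu_i\|\mu)=D(\nu\|\mu^m)=\E F(\mathbf Y)-\log\E e^{F(\mathbf X)}.
\end{equation*}
Together with \eqref{eq:segment} this gives $\log\E e^{F(\mathbf X)}\le\E F(\mathbf X)+A$.
\end{proof}

The extremal functions are built from the decreasing rearrangement $y_{(1)}\ge\cdots\ge y_{(m)}$ of $\y$. For a finitely supported real sequence $\w$, put
\begin{equation*}
\bar w_k=\frac{w_1+\cdots+w_k}k,\qquad F_{\w,m}(\y)=\sum_{k\le m}w_ky_{(k)},\qquad Z_\w=\sum_{k\ge1}\bar w_k(E_k-1).
\end{equation*}
The $E_k$ are independent exponential variables, and the series converges in $L^2$ and almost surely. The function $F_{\w,m}$ is Lipschitz, and almost everywhere its gradient is a permutation of $(w_1,\ldots,w_m)$.

\begin{lemma}
\label{lem:order}
As $m\to\infty$, $F_{\w,m}-\E F_{\w,m}$ converges in law to $Z_\w$. For every $\lambda\in\R$,
\begin{equation*}
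\liminf_{m\to\infty}\log\Lambda_{F_{\w,m}}(\lambda)\ge\log\E e^{\lambda Z_\w}=\sum_{k\ge1}\ell(\lambda\bar w_k).
\end{equation*}
\end{lemma}

\begin{proof}
Let $e_1,\ldots,e_m$ be independent exponential variables. By \citet{Renyi53}, $(e_{(k)})_{k\le m}$ has the law of $(\sum_{j=k}^mE_j/j)_{k\le m}$. Hence $\sum_kw_ke_{(k)}$ has the law of $\sum_{j\le m}\bar w_jE_j$, which proves the convergence in the exponential case.

In the other two cases write $y_i=R(e_i)$ with $R$ increasing. For the Gumbel law $R(x)=-\log(-\log(1-e^{-x}))$, and for the Laplace law $R(x)=x-\log2$ when $x\ge\log2$. In both cases $R(x)=x+\mathrm{const}+r(x)$, where $r(x)\to0$ as $x\to\infty$ and $\E|r(e_1)|<\infty$. Bounding the density of $e_{(k)}$ on $[0,L]$ gives
\begin{equation*}
\E|r(e_{(k)})|\le\sup_{x\ge L}|r(x)|+m^k(1-e^{-L})^{m-k}\,\E|r(e_1)|.
\end{equation*}
Letting $m\to\infty$ and then $L\to\infty$ shows that $r(e_{(k)})\to0$ in $L^1$ for each fixed $k$. The limit law is therefore the same.

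The inequality follows from Fatou's lemma. For the equality, compare $Z_\w$ with its partial sums, using Jensen's inequality in one direction and Fatou's lemma in the other.
\end{proof}

To pass from a profile $p$ to a sequence, take a real number $N>0$ and set $w^N_k=N\int_{(k-1)/N}^{k/N}p$. Then $\bar w^N_k=\bar p(k/N)$. For every penalty $\psi$,
\begin{equation}
\label{eq:disc}
\sum_k\psi(w_k^N)\le N\int\psi(p),\qquad\liminf_{N\to\infty}\frac1N\sum_k\ell(\bar w^N_k)\ge\int\ell(\bar p).
\end{equation}
The first inequality is Jensen's. The second is Fatou's lemma for the functions $t\mapsto\ell(\bar p(\lceil Nt\rceil/N))$.

We can now characterize the penalties that yield dimension-free concentration.

\begin{theorem}
\label{thm:char}
Let $\mu$ be the Gumbel distribution. A penalty $\psi$ is admissible if and only if
\begin{equation}
\label{eq:char}
\log\E e^{F-\E F}\le\operatorname*{ess\,sup}_{\y\in\R^m}\ \sum_{i=1}^m\psi(\partial_iF(\y))
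\end{equation}
for every $m$ and every Lipschitz function $F:\R^m\to\R$.
\end{theorem}

\begin{proof}
If $\psi$ is admissible, combine Theorem~\ref{thm:transport} and Lemma~\ref{lem:tensor}. Conversely, \eqref{eq:char} and Lemma~\ref{lem:order} give $\sum_k\ell(\bar w_k)\le\sum_k\psi(w_k)$ for every finitely supported $\w$. Then \eqref{eq:disc} gives \eqref{eq:adm}.
\end{proof}

The quadratic penalty gives our main result.

\begin{theorem}
\label{thm:main}
Let $\mu$ be the Gumbel distribution and let $F\in\cF(a,b)$. For $|\lambda|b<1$,
\begin{equation}
\label{eq:main}
\E e^{\lambda(F-\E F)}\le\exp\big(K(|\lambda|b)\,a^2\lambda^2\big).
\end{equation}
The bound is optimal in the following senses, where $\Psi(a,b,\lambda)\defeq\sup_{F\in\cF(a,b)}\log\Lambda_F(\lambda)$.
\begin{enumerate}
\item[(i)] If $|\lambda|b\le1/4$, then $\Psi(a,b,\lambda)=2a^2\lambda^2$ for every $a>0$.
\item[(ii)] If $0<|\lambda|b<1$, then $\Psi(a,b,\lambda)/(a^2\lambda^2)\to K(|\lambda|b)$ as $a\to\infty$.
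\item[(iii)] If $|\lambda|b\ge1$ and $a\ge b$, then $\Psi(a,b,\lambda)=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
The case $\lambda=0$ is trivial. Replacing $F$ by $\lambda F$, we may assume that $\lambda=1$. For $b<1$, inequality \eqref{eq:main} is \eqref{eq:char} for the penalty $\psi_b$ of Theorem~\ref{thm:K}(iii).

For (i), the upper bound follows from Theorem~\ref{thm:K}(ii). For the lower bound take $w_k=a(kH_N)^{-1/2}$ for $k\le N$ and $w_k=0$ otherwise, where $H_N=\sum_{k\le N}1/k$. Then $\norm\w=a$, and $\norm\w_\infty\le b$ for large $N$. Since $k^{-1}\sum_{j\le k}j^{-1/2}\sim2k^{-1/2}$,
\begin{equation*}
\sum_k\ell(\bar w_k)\ge\frac12\sum_{k\le N}\bar w_k^2\longrightarrow2a^2\qquad(N\to\infty).
\end{equation*}
Now apply Lemma~\ref{lem:order}.

For (ii), take a nonzero profile $0\le p\le b$ and put $N=a^2/\int p^2$. By \eqref{eq:disc}, $F_{\w^N,m}\in\cF(a,b)$. Lemma~\ref{lem:order} and \eqref{eq:disc} give $\liminf_{a\to\infty}\Psi/a^2\ge\int\ell(\bar p)/\int p^2$. Take the supremum over $p$.

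For (iii), take $F(\y)=by_1$.
\end{proof}

The proof of \eqref{eq:main} uses $b$ only through an upper bound on $\lambda\partial_iF$. In particular, if $F$ is nondecreasing in each coordinate, then $\log\Lambda_F(\lambda)\le2a^2\lambda^2$ for all $\lambda\le0$.

The tail bound that follows from Theorem~\ref{thm:main} also has the best possible exponent. For $s\ge0$ define
\begin{equation*}
I(s)\defeq\sup_{0\le\beta<1}\big\{\beta s-\beta^2K(\beta)\big\}.
\end{equation*}
This function is $1$-Lipschitz. By Theorem~\ref{thm:K}, $I(s)=s^2/8$ for $s\le1$, and $I(s)/s\to1$ as $s\to\infty$. The corresponding exponent in \citet[Corollary~2]{Orabona13} is $\min(s,s^2)/20$.

\begin{theorem}
\label{thm:tails}
Let $\mu$ be the Gumbel distribution and let $s,b>0$. Every $F\in\cF(a,b)$ satisfies
\begin{equation*}
\prob\Big(F-\E F\ge\frac{sa^2}b\Big)\le\exp\Big(-\frac{a^2}{b^2}I(s)\Big),
\end{equation*}
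and
\begin{equation*}
\lim_{a\to\infty}\frac{b^2}{a^2}\log\sup_{F\in\cF(a,b)}\prob\Big(F-\E F\ge\frac{sa^2}b\Big)=-I(s).
\end{equation*}
\end{theorem}

\begin{proof}
The upper bound is Markov's inequality with \eqref{eq:main} at $\lambda=\beta/b$. For the lower bound we may assume that $b=1$. For a nonzero finitely supported $\w$ with entries in $[0,1]$, let $g_\w(\beta)=\norm\w^{-2}\sum_k\ell(\beta\bar w_k)$. This function is convex and nondecreasing on $[0,\infty)$, and it is finite and continuous on $[0,1)$. By \eqref{eq:K} and \eqref{eq:disc}, $\sup_\w g_\w(\beta)\ge\beta^2K(\beta)$ for $0\le\beta<1$.

Fix $s'>s$ and $\varepsilon\in(0,1)$, and let $g$ range over finite convex combinations of the $g_\w$. The expression $\beta s'-g(\beta)$ is affine in $g$, and it is concave and continuous in $\beta$ on the compact interval $[0,1-\varepsilon]$. The minimax theorem \citep{Fan53} therefore allows us to exchange $\inf_g$ and $\max_\beta$. So there is a $g$ with
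\begin{equation*}
\beta s'-g(\beta)\le I(s')+\varepsilon\qquad(0\le\beta\le1-\varepsilon).
\end{equation*}
At the cost of another $\varepsilon$, we perturb its coefficients so that
\begin{equation*}
g=\frac1v\sum_jn_j\|\w^j\|^2g_{\w^j},\qquad v=\sum_jn_j\|\w^j\|^2,
\end{equation*}
where the $n_j$ are positive integers and one of the $\w^j$ is $(1,0,0,\ldots)$. Then $g=\infty$ on $[1,\infty)$. Since $g$ is nondecreasing,
\begin{equation}
\label{eq:legendre}
\sup_{\beta\ge0}\{\beta s'-g(\beta)\}\le I(s')+(2+s')\varepsilon.
\end{equation}

Let $Z$ be a sum of independent variables, with $n_j$ copies of $Z_{\w^j}$ for each $j$. It is centered and $\log\E e^{\beta Z}=vg(\beta)$ for $\beta\ge0$. Let $Z_1,\ldots,Z_N$ be independent copies of $Z$, where $N=\lfloor a^2/v\rfloor$. Adding functions $F_{\w^j,m}$ of disjoint sets of variables, we see from Lemma~\ref{lem:order} that $Z_1+\cdots+Z_N$ is a limit in law of variables $F-\E F$ with $F\in\cF(a,1)$. The supremum in the theorem is thus at least $\prob(Z_1+\cdots+Z_N>sa^2)$.

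Cram\'er's lower bound \citep[Theorem~2.2.3]{DZ98} states that, for an open set $O$ and $t\in O$,
\begin{equation*}
\liminf_{N\to\infty}\frac1N\log\prob\Big(\frac{Z_1+\cdots+Z_N}N\in O\Big)\ge-\sup_{\beta\in\R}\{\beta t-\log\E e^{\beta Z}\}.
\end{equation*}
Since $sa^2/N\to sv$, we can use $O=(\frac{s+s'}2v,\infty)$ and $t=s'v$. Only $\beta\ge0$ matters, because $Z$ is centered. By \eqref{eq:legendre}, the lower limit in the theorem is at least $-I(s')-(2+s')\varepsilon$. Let $\varepsilon\to0$ and $s'\to s$.
\end{proof}

\begin{corollary}
\label{cor:mean}
Let $F\in\cF(a,b)$ and let $\eta_1,\ldots,\eta_M$ be independent copies of $F$. Let $0<\delta<1$ and $L=\log(1/\delta)$. With probability at least $1-\delta$,
\begin{equation*}
\frac1M\sum_{j=1}^M\eta_j-\E F\le\sqrt{\frac{8a^2L}M}+\frac{bL}M.
\end{equation*}
If $M\ge8b^2L/a^2$, the term $bL/M$ can be omitted.
\end{corollary}

\begin{proof}
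The sum $\sum_j\eta_j$ belongs to $\cF(a\sqrt M,b)$. The second claim follows from Theorem~\ref{thm:tails} with $s=(8b^2L/(Ma^2))^{1/2}\le1$. For the first, use $K(\beta)\le\rho(\beta)+1\le2/(1-\beta)$. By Markov's inequality, for $0<\lambda<1/b$ the centered sum exceeds $L/\lambda+2Ma^2\lambda/(1-\lambda b)$ with probability at most $\delta$. Choose $1/\lambda=b+\sqrt{2Ma^2/L}$.
\end{proof}

\subsection{Measure concentration for log-concave distributions}

The function $K$ also gives the best constant in the setting of \citet{Talagrand91} and \citet{BL97}. For the Laplace distribution we must account for the mass that is transported across the origin.

\begin{theorem}
\label{thm:laplace}
Theorems~\ref{thm:main} and~\ref{thm:tails}, including their optimality statements, hold without change for the exponential and Laplace distributions.
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:tensor} and~\ref{lem:order} cover both laws, and Theorem~\ref{thm:transport} covers the exponential law. It remains to prove \eqref{eq:transport} for the Laplace law $\mu$ and the penalty $\psi$ that equals $K(\beta)s^2$ on $[-\beta,\beta]$ and $\infty$ elsewhere. This penalty is admissible because $\psi\ge\psi_\beta$. Its conjugate $h$ is even and $1$-Lipschitz, and $h(t)\le t^2/8$.

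Let $\nu$ be regular, $X\sim\mu$ and $Y=T_\nu(X)$. Define $B$ by $T_\nu(-B)=0$. After a reflection we may assume that $B\ge0$. Put
\begin{equation*}
\tau=\prob(Y>0)=1-\tfrac12e^{-B},\qquad C=\log(2\tau).
\end{equation*}
The conditional laws $\nu_\pm$ of $\pm Y$ given $\pm Y>0$ are regular with respect to the exponential law. Let $D_\pm$ be their relative entropies with respect to it, and let $x+u_\pm(x)$ be the corresponding increasing maps. Since $\tau e^{-C}+(1-\tau)e^B=1$,
\begin{equation}
\label{eq:Dlap}
D(\nu\|\mu)=\tau(D_++C)+(1-\tau)(D_--B)=\tau\big(D_++\varphi(C)\big)+(1-\tau)\big(D_-+\varphi(-B)\big).
\end{equation}

Given $X<-B$, the variable $E=-B-X$ is exponential and $X-Y=u_-(E)-B$. By \eqref{eq:Dexp} and the second part of Lemma~\ref{lem:dual},
\begin{equation}
\label{eq:left}
\E[h(Y-X);X<-B]\le(1-\tau)\big(D_-+B^2/4\big).
\end{equation}

Given $X>-B$, the variable $E=-\log(\mu(X,\infty)/\tau)$ is exponential and $Y=E+u_+(E)$. Computing $\mu(X,\infty)$ gives $E=X+C+d(X^-)$, where $d(x)=x-\log(2-e^{-x})\ge0$. Thus $Y-X=u_+(E)+C+d(X^-)$. Since $h$ is $1$-Lipschitz, \eqref{eq:dual} yields
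\begin{equation}
\label{eq:right}
\E[h(Y-X);X>-B]\le\tau\big(D_++\varphi(C)\big)+\frac12\int_0^Bd(x)e^{-x}dx.
\end{equation}
For $x\ge0$,
\begin{equation*}
\log(2-e^{-x})\ge\log\Big(1+\frac x{1+x}\Big)\ge\frac x{1+2x}\ge\frac x2-\frac{x^2}4,
\end{equation*}
where the last step amounts to $2-3x+2x^2\ge0$. Hence $d(x)\le x/2+x^2/4$, and
\begin{equation*}
\frac12\int_0^Bd(x)e^{-x}dx\le\frac12\Big(1-e^{-B}\Big(1+B+\frac{B^2}4\Big)\Big)=(1-\tau)\Big(\varphi(-B)-\frac{B^2}4\Big).
\end{equation*}
Adding \eqref{eq:left} and \eqref{eq:right} and comparing with \eqref{eq:Dlap} proves \eqref{eq:transport}.
\end{proof}

A standard contraction argument (see \citealp{Bobkov99}) extends the upper bound to every log-concave law on the line.

\begin{corollary}
Let $\mu$ have a log-concave density $q$ on $\R$ with median $y_0$, and put $\sigma=1/(2q(y_0))$. For $F\in\cF(a,b)$ and $\sigma|\lambda|b<1$,
\begin{equation*}
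\log\E e^{\lambda(F-\E F)}\le K(\sigma|\lambda|b)\,\sigma^2a^2\lambda^2.
\end{equation*}
No smaller function than $K$ works for all such $\mu$.
\end{corollary}

\begin{proof}
Let $G$ be the distribution function of $\mu$. Both $G$ and $1-G$ are log-concave, so $q/G$ is nonincreasing and $q/(1-G)$ is nondecreasing inside the support. Hence $\sigma q\ge\min(G,1-G)$ there. The increasing map $R$ from the Laplace law to $\mu$ therefore satisfies $0<R'\le\sigma$. Apply Theorem~\ref{thm:laplace} to $F(R(y_1),\ldots,R(y_m))$, which lies in $\cF(\sigma a,\sigma b)$. The Laplace law has $\sigma=1$ and shows optimality.
\end{proof}

\subsection{Application to MAP perturbations}
\label{sec:map}

Corollary~\ref{cor:mean} applies to the value $V$ in \eqref{eq:V} with $a^2=n$ and $b=1$. By Theorem~\ref{thm:tails}, the constant $8$ cannot be improved using the gradient bounds alone. However, $V$ has more structure. Combining the max-stability of the Gumbel law with the usual Doob martingale identifies the worst potential exactly.

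\begin{theorem}
\label{thm:map}
Let $\gamma_1,\ldots,\gamma_n$ be independent centered Gumbel variables. For every potential $\theta$ and every convex $\Phi:\R\to\R$,
\begin{equation*}
\E\,\Phi(V-\E V)\le\E\,\Phi(\gamma_1+\cdots+\gamma_n),
\end{equation*}
with equality when $\theta(\x)=\sum_i\theta_i(x_i)$. In particular $\Var V\le n\pi^2/6$, and $\Lambda_V(\lambda)\le(e^{-c\lambda}\Gamma(1-\lambda))^n$ for $\lambda<1$.
\end{theorem}

\begin{proof}
Call $\{\gamma_i(x_i):x_i\in\cX_i\}$ the $i$th block, and let $\E_i$ denote integration over it. When the other blocks are fixed, $V$ has the form $\max_{x_i}\{\vartheta(x_i)+\gamma_i(x_i)\}$. Multiplying distribution functions shows that this is a centered Gumbel variable shifted by $\log\sum_{x_i}e^{\vartheta(x_i)}$. So $\Delta_i=V-\E_iV$ is a centered Gumbel variable that is independent of the other blocks.

Let $N_i$ be the conditional expectation of $V-\E V$ given the first $i$ blocks. Then $N_i$ is also the conditional expectation of $N_{i-1}+\Delta_i$ given these blocks. For convex Lipschitz $\Phi$, Jensen's inequality gives
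\begin{equation*}
\E\,\Phi(N_i)\le\E\,\Phi(N_{i-1}+\Delta_i)=\E\,\tilde\Phi(N_{i-1}),\qquad\tilde\Phi(t)=\E\,\Phi(t+\gamma_i).
\end{equation*}
The function $\tilde\Phi$ is again convex and Lipschitz. Iterating from $N_n=V-\E V$ down to $N_0=0$ proves the inequality for such $\Phi$, and monotone convergence extends it to all convex $\Phi$. For an additive potential, $V$ is a sum of $n$ independent shifted Gumbel variables.
\end{proof}

The product formula for the Gamma function gives, for $|\lambda|<1$,
\begin{equation*}
\log\big(e^{-c\lambda}\Gamma(1-\lambda)\big)=\sum_{k\ge1}\ell(\lambda/k)\le\frac{\pi^2}{12}\,\frac{\lambda^2}{1-|\lambda|}.
\end{equation*}
We repeat the proof of Corollary~\ref{cor:mean} for $V$ and $-V$, with $n\pi^2/12$ in place of $2a^2$. For independent copies $V^{(1)},\ldots,V^{(M)}$ of $V$, with probability at least $1-\delta$,
\begin{equation}
\label{eq:mapmean}
\Big|\frac1M\sum_{j=1}^MV^{(j)}-\E V\Big|\le\sqrt{\frac{\pi^2n}{3M}\log\frac2\delta}+\frac1M\log\frac2\delta.
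\end{equation}
The bound of \citet{Orabona13} has $20$ in place of $\pi^2/3$ under the square root. At step $j$ of the sequential sampler the first $j-1$ coordinates are fixed, and \eqref{eq:mapmean} holds with $n-j+1$ in place of $n$.

\section{Numerical comparison}

Table~\ref{tab:K} evaluates the earlier bounds of Section~\ref{sec:related} and the explicit bounds of Theorem~\ref{thm:K}. All entries come from the formulas above, without simulation.

\begin{table}[ht]
\centering
\begin{tabular}{lcccccc}
\hline
$\beta=|\lambda|b$ & $0.1$ & $0.25$ & $0.5$ & $0.75$ & $0.9$ & $0.99$\\
\hline
Gumbel, inequality \eqref{eq:old} & $5$ & -- & -- & -- & -- & --\\
Gumbel, contraction of Bobkov--Ledoux & $4.50$ & $5.16$ & $7.37$ & -- & -- & --\\
Laplace, Bobkov--Ledoux & $2.11$ & $2.30$ & $2.77$ & $3.70$ & $5.12$ & $9.30$\\
\hline
Both laws, upper bound on $K(\beta)$ & $2$ & $2$ & $2.17$ & $2.54$ & $3.18$ & $5.22$\\
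Both laws, lower bound on $K(\beta)$ & $2$ & $2$ & $2$ & $2$ & $2.55$ & $4.65$\\
\hline
\end{tabular}
\caption{The coefficient of $a^2\lambda^2$ in bounds on $\log\Lambda_F(\lambda)$. A dash means that the bound does not apply.}
\label{tab:K}
\end{table}

As an example, take $n=10^4$ and $M=10$, as in the spin glass experiments of \citet{Orabona13}, and let $\delta=0.05$. Their two-sided bound on the error of the sample mean is about $272$. Corollary~\ref{cor:mean} gives about $172$, and \eqref{eq:mapmean} gives about $111$. In this regime \eqref{eq:mapmean} certifies a given accuracy with about one sixth as many MAP computations.

\section{Conclusion}

Dimension-free concentration for functions of Gumbel variables is equivalent to the Hardy-type inequality \eqref{eq:adm}. This equivalence gave the best constant in the exponential moment bound on its whole range and the exact worst-case tail exponent. The exponential and Laplace distributions have the same constant and the same exponent.

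Two questions remain. Where $K>2$, we determined $\Psi(a,b,\lambda)$ only to leading order as $a/b\to\infty$, and its exact value at a fixed ratio $a/b$ is open. We also do not know whether $K$ is the best constant for the logistic distribution, which arises as the difference of the two perturbations of a binary variable.

\end{document}
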